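# Linear Approximation of Connected Families of Characteristic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two related questions.

1. The Heaviside functions $\chi_{[0,t]}$ form a "crinkled arc" $\mathcal H$ whose Kolmogorov $n$-width in $L^2$ has order $n^{-1/2}$. Can some other continuous evolution of sets be approximated essentially better by linear spaces?
2. How well can a measure on a connected subset of $\mathbb R^n$ avoid all separated families of parallel hyperplanes at once?

The answer to the first question is negative. Every connected family $\Gamma$ of characteristic functions, on any measure space, has $n$-width at least $\operatorname{diam}\Gamma/(60\sqrt{n+1})$. No regularity of the sets or of their motion is assumed. For the $\epsilon$-entropy, and for the width in $L^1$, the crinkled arc is exactly extremal.

The $L^2$ bound follows from an answer to the second question which is sharp in order. It implies that each compact connected set spanning $\mathbb R^n$ affinely carries a probability measure with $|\hat\mu(\xi)|\le 1-\frac1{450n}$ for all large $\xi$. We conclude with consequences for video-sequences and their linear acquisition.

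## 1. Introduction

Think of a continuous curve $t\mapsto\chi_{D_t}$ in $L^2$ as a black-and-white video-sequence. The simplest example is the curve $\mathcal H$ of the functions $H_t=\chi_{[0,t]}$, $0\le t\le1$. Ettinger, Sarig and Yomdin [3] show that its $n$-width has order $n^{-1/2}$. They also observe that short chords of a generic smooth motion are nearly orthogonal, and they conclude informally that a *typical* video-sequence has the same entropy and width as $\mathcal H$ ([3], Statement 5.1).

We ask about the *best* video-sequence. Suppose we may design the passage from a white screen to a black one, subject only to continuity. The sets may be fractal, each point may change its color infinitely often, and the design may depend on $n$. Can the whole sequence stay much closer than $n^{-1/2}$ to an $n$-dimensional space?

The lower bounds known to us concern particular motions. They use translation invariance (Ismagilov [7]; Arbes, Greif and Urban [1]) or chords with disjoint supports ([3]; Ohlberger and Rave [14]; Greif and Urban [5]). See [16] for their role in model reduction, where the phenomenon is often called the "Kolmogorov barrier". A general family need have neither property. Distances alone do not decide the question either: Assouad and Kahane constructed curves in finite-dimensional spaces which are bi-Lipschitz equivalent to $\mathcal H$ (see [9]), and their widths vanish for large $n$.

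Our results can be summarized as follows.

1. *The barrier follows from connectedness and discreteness of the values alone.* For every connected family $\Gamma$ of characteristic functions and every $n$,
$$W_n(\Gamma)\ \ge\ \frac{\operatorname{diam}\Gamma}{60\sqrt{n+1}}\ \ge\ \frac{\operatorname{diam}\Gamma}{60}\,W_n(\mathcal H).$$
There is a corresponding bound of the sharp order $n^{-1/p}$ in $L^p$, $1\le p\le2$, for any separated set of grey levels (Theorem 2.2).

2. The curve $\mathcal H$ is an exact minimizer of the $\epsilon$-entropy and of the width in $L^1$ (Propositions 2.3 and 2.4).

3. A compact connected set in $\mathbb R^n$ carries one measure whose one-dimensional projections stay away from all discrete sets, simultaneously on all scales (Theorem 3.1). This is the main step of the paper.

4. Jumps alone do not force the barrier. It disappears if the two brightness levels may be perturbed by an arbitrarily small fixed amount (Proposition 4.2).

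We do not determine the best constant in the first statement; see Problem 1 at the end.

## 2. Connected families of characteristic functions

Throughout, $\Omega$ is a measure space, $L^p=L^p(\Omega)$ consists of real functions, and $n\ge1$. Norms, diameters and widths without an index refer to $L^2$. For characteristic functions,
$$\|\chi_D-\chi_{D'}\|_p^p=\operatorname{meas}(D\triangle D'),$$
so connectedness of a family of such functions does not depend on $p$.

### 2.1. The main result

**Definition 2.1.** The Kolmogorov $n$-width of $\Gamma\subset L^p$ is
$$W_n(\Gamma,L^p)=\inf_{\dim V\le n}\ \sup_{f\in\Gamma}\ \inf_{g\in V}\|f-g\|_p ,$$
where $V$ runs over linear subspaces. A non-empty set $S\subset\mathbb R$ is *$\delta$-separated* if its distinct points are at distance at least $\delta$.

**Theorem 2.2.** *Let $1\le p\le2$, and let $\Gamma\subset L^p$ be a connected set of functions with values in a $\delta$-separated set $S$. Then for all $f,f'\in\Gamma$,*
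$$W_n(\Gamma,L^p)\ \ge\ \delta\left(\frac{\operatorname{meas}\{f\ne f'\}}{3600\,(n+1)}\right)^{1/p}.$$
*In particular, if $\Gamma$ consists of characteristic functions, then*
$$W_n(\Gamma)\ge\frac{\operatorname{diam}\Gamma}{60\sqrt{n+1}}.$$

The proof occupies Sections 3 and 4.1. The order is sharp. Indeed, each $t\in[0,1]$ is within $\frac1{2n+1}$ of one of the points $\frac{2j}{2n+1}$, $j=0,\dots,n$. Since $H_0=0$, the corresponding step-functions span an $n$-dimensional space, and so
$$W_n(\mathcal H,L^p)\le(2n+1)^{-1/p}.\tag{2.1}$$

We shall use the standard fact that, for each $\eta>0$, any two points of a connected metric space are joined by an *$\eta$-chain*: a finite sequence whose consecutive members are at distance at most $\eta$.

First we treat two easier quantities, for which the answer is exact.

### 2.2. $\epsilon$-Entropy

Let $M(\epsilon,\Gamma)$ be the least number of closed $\epsilon$-balls of $L^2$ covering $\Gamma$. Its logarithm is the $\epsilon$-entropy.

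**Proposition 2.3.** *A connected family $\Gamma$ of characteristic functions satisfies $M(\epsilon,\Gamma)\ge(\operatorname{diam}\Gamma)^2/(4\epsilon^2)$. If $\operatorname{diam}\Gamma=1$, then*
$$M(\epsilon,\Gamma)\ge M(\epsilon,\mathcal H)=\lceil 1/(4\epsilon^2)\rceil .$$

**Proof:** Fix $f,f'\in\Gamma$. The function $g\mapsto\|g-f\|_1$ takes on $\Gamma$ every value in $[0,\|f-f'\|^2]$. On the part of $\Gamma$ inside one $\epsilon$-ball it varies by at most $4\epsilon^2$. This gives the lower bound.

For $s\le r\le t$, the distance from $H_r$ to $\frac12(H_s+H_t)$ equals $\frac12\sqrt{t-s}$. Hence one $\epsilon$-ball covers a piece of $\mathcal H$ of parameter length $4\epsilon^2$. ∎

### 2.3. Kolmogorov's $n$-width in $L^1$

The next proof adapts the theorem of Hobby and Rice [6], a classical tool for widths in $L^1$ (see [15]).

**Proposition 2.4.** *Let $\Gamma$ be a connected family of characteristic functions containing $0$ and $\chi_D$, where $\operatorname{meas}D=1$. Then*
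$$W_n(\Gamma,L^1)\ \ge\ W_n(\mathcal H,L^1)=\frac1{2n+1}.$$

**Proof:** Let $\epsilon>W_n(\Gamma,L^1)$, and take an $\eta$-chain $0=f_0,\dots,f_N=\chi_D$ in $\Gamma\subset L^1$. There are a space $V$ with $\dim V\le n$ and elements $g_i\in V$ such that $g_0=0$ and $\|f_i-g_i\|_1\le\epsilon$. Let $g:[0,1]\to V$ be the polygonal path through $g_0,\dots,g_N$. Each $g(t)$ is within $\epsilon+\eta$ of some $f_i$.

For $y$ in the unit sphere of $\mathbb R^{n+1}$ put $t_0=0$ and $t_j=y_1^2+\dots+y_j^2$. The map
$$y\mapsto\sum_{j=1}^{n+1}\operatorname{sign}(y_j)\,\bigl(g(t_j)-g(t_{j-1})\bigr)\in V$$
is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. Thus, for certain $t_j$ and signs $\sigma_j=\pm1$,
$$\sum_{j=1}^n(\sigma_j-\sigma_{j+1})\,g(t_j)+\sigma_{n+1}\,g(1)=0 .$$
In this expression replace each $g(t_j)$, $j\le n$, by a nearby $f_i$, and replace $g(1)$ in the last term by $\chi_D$. The resulting function has $L^1$-norm at most $(2n+1)(\epsilon+\eta)$. Its values on $D$ are odd integers, so its norm is at least $1$.

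Hence $W_n(\Gamma,L^1)\ge\frac1{2n+1}$. By (2.1), equality holds for $\mathcal H$. ∎

In $L^2$ the same argument gives only $\frac1{2n+1}$, because nothing in it prevents the $n$ errors from pointing in the same direction. The order $n^{-1/2}$ needs a different construction.

## 3. Measures on connected subsets of $\mathbb R^n$

If a video-sequence is close to an $n$-dimensional space, its coefficients form a curve in $\mathbb R^n$, and each pixel becomes a linear functional on this curve. We want a moment at which many functionals are far from the permitted values. The difficulty is that different functionals cross the gaps between these values on very different scales. The following theorem handles all scales with a single measure.

**Theorem 3.1.** *Let $A\subset\mathbb R^n$ be a compact connected set containing $0$, and put $h(\xi)=\max_{a\in A}|\xi\cdot a|$. There is a Borel probability measure $\mu$ on $A$ such that*
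$$\int_A\operatorname{dist}(\xi\cdot a,T)^2\,d\mu(a)\ \ge\ \frac{\delta^2}{3600\,n}$$
*for every $\xi\in\mathbb R^n$, every $\delta$ with $0<\delta\le h(\xi)$, and every $\delta$-separated set $T\subset\mathbb R$.*

For $T=\{0\}$ this is, up to the constant, the Kiefer–Wolfowitz theorem [11], which needs no connectedness. For general $T$ connectedness is essential, as a two-point set shows.

The proof has three steps. Given an increasing sequence of ellipsoids, we construct a martingale ending in $A$ which is spread out on the scale of each ellipsoid. Then we choose the ellipsoids to match the covariances of this martingale. Finally, we examine each functional on its own scale.

The first step is in the spirit of the scale-by-scale construction of doubling measures by Vol'berg and Konyagin [18]. The second is in the spirit of the isotropic positions in [11] and in Forster [4]. No result of these papers is used.

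We assume $A\ne\{0\}$. For symmetric matrices, $E\preceq E'$ means that $E'-E$ is positive semidefinite.

### 3.1. A martingale adapted to given scales

**Definition 3.2.** A *system of scales* is a sequence $E_1\preceq\dots\preceq E_K$ of positive definite $n\times n$ matrices whose norms $|y|_k=(y^TE_k^{-1}y)^{1/2}$ satisfy
$$\max_{a\in A}|a|_K=8 .$$

Note that $|y|_1\ge\dots\ge|y|_K$, and that
$$|\xi\cdot y|\le(\xi^TE_k\xi)^{1/2}\,|y|_k .\tag{3.1}$$

Our martingales run from coarse scales to fine ones, so their index decreases. The $\sigma$-algebras satisfy $\mathcal F_K\subset\dots\subset\mathcal F_0$, and $X_k=\mathbb E(X_0\mid\mathcal F_k)$.

**Lemma 3.3.** *Fix $K$. To each system of scales one can assign a martingale $X_K,\dots,X_0$ with $X_0\in A$ such that, for $k=1,\dots,K$:*

(a) $|X_{k-1}-X_k|_k\le\frac32$;

(b) $\mathbb E\bigl(|X_0-X_k|_k^2\mid\mathcal F_k\bigr)\le1$;

(c) $\mathbb E\,|X_0-X_k|_k^2\ge\frac18$;

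(d) *the matrix $\Sigma_k=\mathbb E\,(X_0-X_k)(X_0-X_k)^T$ depends continuously on the system of scales.*

**Proof:** Fix a Borel probability measure $\lambda$ on $A$ with full support. Fix also three continuous non-negative functions on $\mathbb R$:

- $\phi$, positive exactly on $(\frac23,1)$;
- $\psi$, positive exactly on $(3,5)$;
- $\omega\le1$, with $\omega(0)=\omega(8)=0$ and $\omega=1$ on $[\frac12,\frac{15}2]$.

*Step 1: averaging.* We construct transition probabilities $P_k(a,\cdot)$ on $A$, continuous maps $b_k:A\to\mathbb R^n$, and continuous positive semidefinite matrix functions $C_k$ on $A$. The last two will be the mean and the covariance of the point reached from $a$ by the successive transitions $P_k,\dots,P_1$.

Start with $b_0(a)=a$ and $C_0=0$. We shall maintain the properties
$$b_k(a)=a\quad\text{whenever }|a|_K\in\{0,8\},\tag{3.2}$$
$$\operatorname{tr}\bigl(E_k^{-1}C_k(a)\bigr)\le1\quad\text{for all }a\in A,\ k\ge1.\tag{3.3}$$

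Suppose $b_{k-1}$ and $C_{k-1}$ are given, and put
$$u(a,a')=b_{k-1}(a')-b_{k-1}(a).$$
Take $a^*\in A$ with $|a^*|_K=8$. By (3.2),
$$|u(a,0)|_k+|u(a,a^*)|_k\ge|a^*|_k\ge8 .$$
Also $u(a,a)=0$. Since $A$ is connected, the function $|u(a,\cdot)|_k$ takes every value in $[0,4]$. Therefore
$$Q_k(a,da')=\frac{\phi\bigl(|u(a,a')|_k^2\bigr)\,\lambda(da')}{\int_A\phi\bigl(|u(a,a'')|_k^2\bigr)\,\lambda(da'')}$$
is a well-defined probability measure. It is carried by the points $a'$ with $\frac23<|u(a,a')|_k^2<1$.

Put
$$v(a)=\operatorname{tr}\bigl(E_k^{-1}C_{k-1}(a)\bigr),\qquad q(a)=\tfrac12\,\omega\bigl(|b_{k-1}(a)|_K\bigr)\,\bigl(1-v(a)\bigr).$$
For $k=1$ we have $v=0$. For $k>1$, (3.3) and $E_k^{-1}\preceq E_{k-1}^{-1}$ give $0\le v\le1$. Hence $0\le q\le\frac12$.

The transition $P_k(a,\cdot)$ stays at $a$ with probability $1-q(a)$, and moves according to $Q_k(a,\cdot)$ with probability $q(a)$. Thus we add variance only where the finer scales have not supplied enough of it. Define
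$$b_k(a)=\int b_{k-1}(a')\,P_k(a,da'),$$
$$C_k(a)=\int\Bigl[C_{k-1}(a')+\bigl(b_{k-1}(a')-b_k(a)\bigr)\bigl(b_{k-1}(a')-b_k(a)\bigr)^T\Bigr]P_k(a,da').$$

Denote averages with respect to $Q_k(a,\cdot)$ by a bar, and omit the argument $a$. Then
$$b_k=b_{k-1}+q\,\bar u,\qquad |q\,\bar u|_k\le\tfrac12,\tag{3.4}$$
$$\operatorname{tr}(E_k^{-1}C_k)=(1-q)\,v+q\,\bar v+q\,\overline{|u|_k^2}-q^2|\bar u|_k^2 .\tag{3.5}$$
The right-hand side of (3.5) is at most $v+2q\le1$, which proves (3.3). At the points appearing in (3.2) we have $q=0$, so (3.2) persists as well.

We also need a lower bound. Suppose $1\le|b_k(a)|_K\le7$. By (3.4), $|b_{k-1}(a)|_K\in[\frac12,\frac{15}2]$, so $q=\frac12(1-v)$. Since $|\bar u|_k^2\le\overline{|u|_k^2}$, formula (3.5) gives
$$\operatorname{tr}\bigl(E_k^{-1}C_k(a)\bigr)\ \ge\ (1-q)\bigl(v+\tfrac23q\bigr)\ \ge\ \tfrac12\Bigl(v+\frac{1-v}3\Bigr)\ \ge\ \tfrac16 .\tag{3.6}$$

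*Step 2: the martingale.* By (3.2) and connectedness, $|b_K|_K$ takes every value in $[0,8]$. So we can choose a random point $a_K\in A$ with law proportional to $\psi(|b_K(a)|_K)\,\lambda(da)$. Continue it to a Markov chain $a_K,\dots,a_0$, drawing $a_{k-1}$ from $P_k(a_k,\cdot)$. Let $\mathcal F_k$ be generated by $a_K,\dots,a_k$, and put
$$X_k=b_k(a_k).$$
By the definition of $b_k$, this is a martingale with $X_0=a_0\in A$. By the definition of $C_k$ and induction, the conditional covariance of $X_0$ given $\mathcal F_k$ is $C_k(a_k)$. Thus (b) is (3.3). Property (a) follows from (3.4), because
$$X_{k-1}-X_k=u(a_k,a_{k-1})-q(a_k)\,\bar u(a_k).$$

To prove (c), note that
$$\mathbb E|X_k-X_K|_K^2\le\mathbb E|X_0-X_K|_K^2\le1 .$$
By Chebyshev's inequality, $|X_k-X_K|_K\le2$ with probability at least $\frac34$. Since $3<|X_K|_K<5$, on this event $1\le|X_k|_K\le7$, and (3.6) applies at $a_k$. Hence
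$$\mathbb E|X_0-X_k|_k^2=\mathbb E\operatorname{tr}\bigl(E_k^{-1}C_k(a_k)\bigr)\ge\tfrac34\cdot\tfrac16=\tfrac18 .$$

*Step 3: continuity.* The construction uses only continuous operations, integration over the compact set $A$ against the fixed measure $\lambda$, and division by positive normalizing integrals. By induction, $b_k$, $C_k$, $q$ and the densities of $Q_k$ are jointly continuous in their arguments and in the system of scales. The same holds for the density of $a_K$. Therefore $\Sigma_k=\mathbb E\,C_k(a_k)$ is continuous, which is (d). ∎

### 3.2. The choice of the scales

Property (c) controls only a trace, and gives no variance in a prescribed direction. We obtain such variance by making the scales proportional to the covariances. Put $\Sigma_0=0$.

**Lemma 3.4.** *For each $\tau>0$ there are $K\ge2$, a system of scales, and a number $0<\rho<9n$ such that the martingale of Lemma 3.3 satisfies*
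$$E_{k+1}=\rho\,(\tau I+\Sigma_k),\qquad k=0,\dots,K-1.\tag{3.7}$$

**Proof:** Let $R=\max_{a\in A}|a|$, and fix $K\ge2$ with
$$(9/8)^{K-1}>(1+R^2/\tau)^n .$$
Let $\mathcal B$ be the compact convex set of sequences of symmetric matrices
$$0=B_0\preceq B_1\preceq\dots\preceq B_{K-1}\preceq R^2I .$$
For such a sequence put
$$\rho=\frac1{64}\max_{a\in A}\ a^T(\tau I+B_{K-1})^{-1}a,\qquad E_{k+1}=\rho\,(\tau I+B_k).$$
This is a system of scales, and it depends continuously on $(B_k)$.

Lemma 3.3 assigns to it the sequence $(\Sigma_0,\dots,\Sigma_{K-1})$. This sequence belongs to $\mathcal B$, since orthogonality of martingale differences gives
$$\Sigma_k-\Sigma_{k-1}=\mathbb E\,(X_{k-1}-X_k)(X_{k-1}-X_k)^T\succeq0,\qquad\Sigma_k\preceq\mathbb E\,X_0X_0^T\preceq R^2I .$$
By (d) we have a continuous map of $\mathcal B$ into itself. Brouwer's theorem provides a fixed point, and at this point (3.7) holds.

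It remains to bound $\rho$. Suppose $\rho\ge9n$. For $1\le k\le K-1$, property (c) gives
$$\operatorname{tr}(E_k^{-1}E_{k+1})\ge\rho\operatorname{tr}(E_k^{-1}\Sigma_k)\ge\tfrac98\,n .$$
The $n$ eigenvalues of $E_k^{-1}E_{k+1}$ are all at least $1$, and their mean is at least $\frac98$. So their product is at least $\frac98$. Multiplying over $k$, we get
$$(9/8)^{K-1}\le\frac{\det E_K}{\det E_1}=\det\bigl(I+\Sigma_{K-1}/\tau\bigr)\le(1+R^2/\tau)^n,$$
contrary to the choice of $K$. ∎

The number $K$ of scales may be huge, but it does not enter the bound for $\rho$.

### 3.3. Martingales and separated sets

A martingale could have a large variance and still end in $T$, by passing from one point of $T$ to another. The next lemma excludes this when its steps and its remaining variances are small.

**Lemma 3.5.** *Let $Z_k,\dots,Z_0$ be a bounded real martingale such that*
$$|Z_{j-1}-Z_j|\le\tfrac3{16},\qquad\mathbb E\bigl((Z_0-Z_j)^2\mid\mathcal F_j\bigr)\le\tfrac1{64},\qquad j=1,\dots,k .$$
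*Then for every $1$-separated set $T$,*
$$\mathbb E\operatorname{dist}(Z_0,T)^2\ge\tfrac16\,\mathbb E\,(Z_0-Z_k)^2 .$$

**Proof:** Write $d(z)=\operatorname{dist}(z,T)$. Define an $\mathcal F_k$-measurable variable $Y$ as follows. If $d(Z_k)<\frac38$, let $Y$ be the point of $T$ nearest to $Z_k$. Otherwise let $Y=Z_k$.

For $j=0,\dots,k$, let $G_j\in\mathcal F_j$ be the event that $j$ is the largest index with $d(Z_j)\ge\frac38$. These events are disjoint.

The $\frac38$-neighborhoods of distinct points of $T$ are at least $\frac14$ apart, so the martingale cannot pass from one of them to another in a single step. This has two consequences. Outside $\bigcup G_j$ we have
$$d(Z_0)=|Z_0-Y|.$$
On $G_j$ we have $|Z_j-Y|\le\frac38+\frac3{16}=\frac9{16}$, and therefore
$$\mathbb E\bigl((Z_0-Y)^2\mid\mathcal F_j\bigr)\le\bigl(\tfrac9{16}\bigr)^2+\tfrac1{64}=\tfrac{85}{256}.$$

Since $d$ is $1$-Lipschitz, Minkowski's inequality gives, on the same event,
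$$\mathbb E\bigl(d(Z_0)^2\mid\mathcal F_j\bigr)\ge\bigl(\tfrac38-\tfrac18\bigr)^2=\tfrac{16}{256}.$$
As $\frac{16}{85}>\frac16$, summing over all the cases yields $\mathbb E\,d(Z_0)^2\ge\frac16\,\mathbb E(Z_0-Y)^2$. Finally, $\mathbb E(Z_0-Y)^2\ge\mathbb E(Z_0-Z_k)^2$, because $Y$ is $\mathcal F_k$-measurable. ∎

### 3.4. Proof of Theorem 3.1

For $\tau>0$ take the martingale of Lemma 3.4, and let $\mu_\tau$ be the law of $X_0$. Let $\mu$ be a weak limit of $\mu_\tau$ along a sequence $\tau\to0$. It does not depend on $\xi$, $\delta$ or $T$.

Now fix $\xi$, $\delta$ and $T$. Dividing $\xi$ and $T$ by $\delta$, we may assume $\delta=1$ and $h(\xi)\ge1$. By (3.1) and Definition 3.2,
$$\xi^TE_K\xi\ge\tfrac1{64}.$$
On the other hand, $\xi^TE_1\xi<9n\tau|\xi|^2<\frac1{64}$ for small $\tau$. So there is $k\in\{1,\dots,K-1\}$ with
$$\xi^TE_k\xi<\tfrac1{64}\le\xi^TE_{k+1}\xi .$$

By the left inequality and (3.1), $|\xi\cdot y|\le\frac18|y|_j$ for all $j\le k$. Properties (a) and (b) now show that $Z_j=\xi\cdot X_j$, $j=k,\dots,0$, satisfies the assumptions of Lemma 3.5. By the right inequality and (3.7),
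$$\mathbb E(Z_0-Z_k)^2=\xi^T\Sigma_k\xi=\frac{\xi^TE_{k+1}\xi}{\rho}-\tau|\xi|^2\ge\frac1{576\,n}-\tau|\xi|^2 .$$
Consequently,
$$\int_A\operatorname{dist}(\xi\cdot a,T)^2\,d\mu_\tau(a)\ge\frac1{3456\,n}-\frac{\tau|\xi|^2}6 .$$
The integrand is continuous on $A$, so we may pass to the limit. ∎

### 3.5. The Fourier transform of $\mu$

Write $\hat\mu(\xi)=\int e^{2\pi i\,\xi\cdot a}\,d\mu(a)$.

**Corollary 3.6.** *The measure of Theorem 3.1 satisfies*
$$|\hat\mu(\xi)|\le1-\frac{\min(h(\xi),1)^2}{450\,n}\qquad\text{for all }\xi\in\mathbb R^n .$$

**Proof:** We may assume $h(\xi)>0$. For a suitable real $\theta$,
$$1-|\hat\mu(\xi)|=\int\bigl(1-\cos2\pi(\xi\cdot a-\theta)\bigr)\,d\mu\ \ge\ 8\int\operatorname{dist}(\xi\cdot a,\theta+\mathbb Z)^2\,d\mu .$$
Apply Theorem 3.1 with $\delta=\min(h(\xi),1)$. ∎

The order $1/n$ is sharp both here and in Theorem 3.1. Let $A$ be the polygonal line through $0,\ e_1,\ e_1+e_2,\ \dots,\ e_1+\dots+e_n$. Any probability measure on $A$ gives mass at most $1/n$ to one of the open edges, say the $i$-th. Off this edge the $i$-th coordinate is an integer. Hence $h(e_i)=1$, while
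$$|\hat\mu(e_i)|\ge1-\frac2n,\qquad\int\operatorname{dist}(e_i\cdot a,\mathbb Z)^2\,d\mu\le\frac1{4n}.$$

Related questions for complex measures on continuous curves arise in the theory of Helson sets; see McGehee and Woodward [13].

## 4. Kolmogorov's $n$-width in $L^p$, $1\le p\le2$

### 4.1. Proof of the main result

We prove a quantitative statement about finite sequences of frames. Theorem 2.2 follows from it by joining $f$ to $f'$ with an $\eta$-chain and letting $\eta\to0$.

**Theorem 4.1.** *Let $1\le p\le2$. Let $f_0,\dots,f_N\in L^p$ take values in a $\delta$-separated set $S$, and suppose $\|f_i-f_{i-1}\|_p\le\eta$ for all $i$. Then*
$$W_n(\{f_0,\dots,f_N\},L^p)+\frac\eta2\ \ge\ \delta\left(\frac{\operatorname{meas}\{f_0\ne f_N\}}{3600\,(n+1)}\right)^{1/p}.$$

**Proof:** Put $D=\{f_0\ne f_N\}$. Since $|f_N-f_0|\ge\delta$ on $D$, this set has finite measure, which we may assume positive. Enlarging $S$ to a maximal $\delta$-separated set, we may also assume $\operatorname{dist}(z,S)\le\delta$ for all real $z$. Then
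$$\operatorname{dist}(z,S)^p\ge\delta^{p-2}\operatorname{dist}(z,S)^2 .\tag{4.1}$$

Let $\epsilon$ exceed the width in question. Choose $V$ with $\dim V\le n$ and $g_i\in V$ with $\|f_i-g_i\|_p\le\epsilon$. Replace $g_N$ by $g_0+f_N-f_0$, which is still within $\epsilon$ of $f_N$. All the $g_i$ now lie in the space $V+\mathbb R(f_N-f_0)$, of dimension $d\le n+1$.

Fix a basis $\varphi_1,\dots,\varphi_d$ of this space, and put
$$\xi(x)=(\varphi_1(x),\dots,\varphi_d(x)).$$
Let $A\subset\mathbb R^d$ be the polygonal line whose successive vertices are the coordinate vectors of $g_i-g_0$, $i=0,\dots,N$. It is compact and connected, and it contains $0$.

For $a\in A$, the function $g_0(x)+\xi(x)\cdot a$ is a convex combination of some $g_{i-1}$ and $g_i$. So it lies within $\epsilon+\eta/2$ of $f_{i-1}$ or of $f_i$, and
$$\int_D\operatorname{dist}\bigl(g_0(x)+\xi(x)\cdot a,\ S\bigr)^p\,dx\le\Bigl(\epsilon+\frac\eta2\Bigr)^p .\tag{4.2}$$

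The last vertex of $A$ represents $f_N-f_0$. Hence $h(\xi(x))\ge\delta$ for almost every $x\in D$. For such $x$, Theorem 3.1 with $T=S-g_0(x)$, together with (4.1), gives
$$\int_A\operatorname{dist}\bigl(g_0(x)+\xi(x)\cdot a,\ S\bigr)^p\,d\mu(a)\ge\frac{\delta^p}{3600\,(n+1)} .\tag{4.3}$$

The measure $\mu$ is the same for all $x$. Integrate (4.2) against $\mu$ and (4.3) over $D$. By Fubini's theorem,
$$\Bigl(\epsilon+\frac\eta2\Bigr)^p\ge\frac{\delta^p\operatorname{meas}D}{3600\,(n+1)} .$$
This proves Theorems 4.1 and 2.2. ∎

### 4.2. A jump alone is not enough

One might expect the barrier to persist when each pixel is only approximately black or approximately white. It does not. The example below rests on the known polylogarithmic bound for the approximate rank of the triangular matrix (see [10]), whose short proof we include.

**Proposition 4.2.** *There is an absolute constant $C$ with the following property. For each $0<\gamma<\frac12$ and each integer $J\ge1$ there is a continuous curve $f_t$, $0\le t\le1$, in $L^2([0,1])$ such that $\|f_t-H_t\|_\infty\le\gamma$ for all $t$, and*
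$$W_n(\{f_t\})\le2^{-J/2}\qquad\text{for }n\ge C\gamma^{-2}J^3 .$$

**Proof:** Divide $[0,1]$ into $N=2^J$ equal cells. Consider vectors indexed by the dyadic intervals of length at least $1/N$. Let $u_i$ be the indicator vector of the maximal dyadic intervals in $[0,i/N]$. Let $v_j$ be the indicator vector of the dyadic intervals containing the $j$-th cell. All these vectors have squared length at most $J+1$, and $u_i\cdot v_j$ is the value of $H_{i/N}$ on the $j$-th cell.

We use the Johnson–Lindenstrauss lemma [8] in its form for scalar products. For $M\ge2$ vectors in a Euclidean unit ball and $0<\kappa<1$, it provides a linear map $L$ into dimension $O(\kappa^{-2}\log M)$ which changes their scalar products by at most $\kappa$.

Apply it to our vectors divided by $\sqrt{J+1}$, with $\kappa=\gamma/(J+1)$. Let $g_i$ be the function equal to $Lu_i\cdot Lv_j$ on the $j$-th cell. Then $\|g_i-H_{i/N}\|_\infty\le\gamma$, and the $g_i$ span a space of dimension at most $C\gamma^{-2}J^3$.

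Let $\tilde g_t$ and $\tilde H_t$ be the piecewise linear interpolations in $t$ of $g_i$ and $H_{i/N}$ at the nodes $i/N$. Put
$$f_t=H_t+\tilde g_t-\tilde H_t .$$
Then $\|f_t-H_t\|_\infty\le\gamma$. The difference $f_t-\tilde g_t$ is bounded by $1$ and supported in one cell, so $\|f_t-\tilde g_t\|\le N^{-1/2}$. ∎

## 5. Video-sequences

### 5.1. Entropy and widths

For a black-and-white video-sequence $\chi_{D_t}$, its length in $L^1$,
$$\Lambda=\sup_{t_0<\dots<t_r}\ \sum_i\operatorname{meas}(D_{t_i}\triangle D_{t_{i-1}}),$$
is the total area swept, counted with multiplicity.

Recall that Temlyakov's width $W_{(N,m)}$ [17] is defined like the Kolmogorov width, with a union of $N$ subspaces of dimension at most $m$ in place of one subspace.

The next corollary proves the entropy and width assertions of Statement 5.1 of [3] for all non-constant black-and-white sequences of finite length, with no genericity or smoothness assumption.

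**Corollary 5.1.** *Let $\Gamma$ be a continuous curve of characteristic functions, of diameter $\Delta>0$ in $L^2$ and of length $\Lambda\le\infty$ in $L^1$. Then*
$$\frac{\Delta^2}{4\epsilon^2}\le M(\epsilon,\Gamma)\le\frac{\Lambda}{2\epsilon^2}+1,\qquad\frac{\Delta}{60\sqrt{Nm+1}}\le W_{(N,m)}(\Gamma)\le\sqrt{\frac{\Lambda}{2Nm}} .$$
*The case $N=1$ is the Kolmogorov width.*

**Proof:** A union of $N$ subspaces of dimension at most $m$ lies in one subspace of dimension at most $Nm$. So the lower bounds follow from Proposition 2.3 and Theorem 2.2.

If $\Lambda<\infty$, divide the curve into $r$ pieces of equal $L^1$-length. Each frame is within $\sqrt{\Lambda/(2r)}$ in $L^2$ of one of their midpoints. Take $r=\lceil\Lambda/(2\epsilon^2)\rceil$ for the entropy and $r=Nm$ for the width. ∎

### 5.2. Linear acquisition

Suppose that $n$ measurements, linear or not, are taken from each member of a connected class $\Gamma$ of black-and-white images, and that a linear operator then reconstructs the image. The range of this operator has dimension at most $n$. By Theorem 2.2, the worst-case error is at least $\operatorname{diam}\Gamma/(60\sqrt{n+1})$. This extends Theorem 4.1 of [3] from $\mathcal H$ to every connected class.

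Without connectedness, we can describe what accurate linear acquisition requires.

**Corollary 5.2.** *Let $\Gamma$ be any family of characteristic functions with $W_n(\Gamma)\le\epsilon$. Then $\Gamma$ splits into clusters of diameter at most $120\,\epsilon\sqrt{n+1}$, such that members of different clusters are more than $2\epsilon$ apart.*

**Proof:** Put two functions in the same cluster if a $2\epsilon$-chain in $\Gamma$ joins them, and apply Theorem 4.1 with $p=2$ and $\eta=2\epsilon$. ∎

Likewise, Theorem 2.2 shows that a family of characteristic functions with $\liminf\sqrt n\,W_n=0$ must be totally disconnected.

### 5.3. Is the crinkled arc exactly extremal?

Two questions are left open by our method.

**Problem 1.** Let $\Gamma$ be a connected family of characteristic functions containing $0$ and $\chi_D$, with $\operatorname{meas}D=1$. Is $W_n(\Gamma)\ge W_n(\mathcal H)$ for every $n$? We have proved this in $L^1$, and up to the factor $60$ in $L^2$.

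**Problem 2.** For $2<p<\infty$, Malykhin [12] showed that the width of the step-functions in $L^p([0,1])$ has order $n^{-1/2}\log n$. Theorem 2.2 implies a lower bound of order $n^{-1/2}$ there for every connected family of characteristic functions with more than one member. Is the logarithm also universal?
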